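# Selectively Delivered Fake Transactions: Tight Limits on What Inclusion Lists Can Protect

Claude

*Autonomous unpublished manuscript*

## Abstract

Stouka, Ma and Thiery designed Transaction Fee Mechanisms (TFMs) for FOCIL, in which $m$ includers each list up to $c$ transactions that the block producer must include. Their analysis assumes that all includers see the same mempool, so that $K$ fake transactions crowd out at most $K$ of the $mc$ slots. We determine how much protection is possible when the producer chooses which includers see each fake. We assume that transactions have equal size, that includers do not communicate, and that the producer can issue look-alikes of user transactions.

For even $m$, a known mempool size of at least $mc$, and sufficiently many look-alikes, the best deterministic allocation rule guarantees the listing of exactly $m(c-K/2)$ transactions for $K\le 2c$. Each fake therefore costs $m/2$ slots, and $2c$ fakes defeat a committee of any size. This result uses Ramsey's theorem. For $K\le c$, however, polynomially many look-alikes suffice, the bound holds for almost every mempool, and private randomness with failure probability $\varepsilon$ at best replaces $c$ by $c/(1-\sqrt\varepsilon)$. We also give a rule that comes within an additive $K$ of the bound for every committee and mempool size. With zero processing costs, we implement it in a TFM that is incentive compatible under fixed bribes up to explicit thresholds.

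## 1 Introduction

A party that builds a block alone can be paid to leave a transaction out of it. Inclusion lists limit this power by letting a committee name transactions that the block must contain. Ethereum's version is Fork-Choice Enforced Inclusion Lists (FOCIL) [3]. Each list is short, so the committee protects many transactions only if its members divide the mempool among themselves.

**Fee mechanisms for FOCIL and overview of [1].** Stouka, Ma and Thiery [1] add bribery and an inclusion list committee to Roughgarden's TFM framework [2]. In their two mechanisms, Double TFM and Single TFM, the first includer takes the $c$ transactions with the highest committee fees, the second takes the next $c$, and so on.

They identify a deviation that is usually the cheapest way to censor. The block producer sends fake transactions that push the target out of the lists, and then invalidates the fakes. When the lists are full, a target of rank $o$ is pushed out by $mc-o+1$ fakes. This count enters their bribe thresholds, and it grows with the committee.

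**Split views.** The count assumes that every includer sees every fake. A producer can instead deliver a fake to selected includers shortly before the deadline. Against the rule of [1], it then suffices to flood the one includer responsible for the target.

One could respond by overlapping the lists, assigning transactions by hash, giving includers different priority orders, or letting them randomize. We ask how much any such change can recover.

### 1.1 Our results

We prove limits that apply to every allocation rule, and we give constructions that meet them. Call a transaction *$K$-safe* if it is listed however the producer creates and delivers $K$ fakes. Transactions have equal size, and an includer's list depends on the set of transactions it has received. The limits assume that the producer can issue *look-alikes*, which are transactions that users could equally have sent (Definition 3).

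**Overview: limits on all allocation rules.**

- If fakes must be broadcast, no deterministic rule protects more than $mc-K$ transactions, on almost every mempool (Theorem 1). The count in [1] is thus optimal in its own model.
- With split views and $K\le c$, the limit falls to $m(c-K/2)$, again on almost every mempool. With private coins and failure probability $\varepsilon$, it is $m\big(c/(1-\sqrt\varepsilon)-K/2\big)$ (Theorem 2). Theorems 1 and 2 need only polynomially many look-alikes.
- Given a Ramsey number of look-alikes, the limit $m(c-K/2)$ holds for deterministic rules on a worst-case mempool for all $K\le 2c$ (Theorem 3). Moreover, $2c$ fakes censor *any* transaction of almost every mempool, whatever $m$ is. With polynomially many look-alikes, $2c\sqrt m$ fakes do so (Theorem 4).

**Overview: matching constructions.** For even $m$ and a known mempool size, a rule that pairs up the includers attains $m(c-K/2)$ exactly (Theorem 6). For any $m$ and any mempool size, a rule that rotates the includers' responsibilities protects the $\lfloor m(c-K/2)\rfloor-K$ highest bids (Theorem 7). For zero processing costs and fixed bribes below explicit thresholds, we implement the second rule in a TFM with the incentive properties that [1] establishes for its own mechanisms (Theorem 8).

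## 2 Other Related Works

The closest work is [1], from which we take the game, the incentive properties, and the attack by fakes that are later invalidated. AUCIL [4] also divides a shared mempool among includers, by means of a correlated equilibrium. Fox, Pai and Resnick [5] and Saraf et al. [6] study the cost of bribing concurrent proposers, and the latter work relates it to duplication under a shared mempool. Our attacks bribe no includer. FairFIL [7] makes exclusions accountable. Its analysis assumes identical views, and its authors examine that assumption empirically.

Different views appear in Garimidi, Heimbach and Roughgarden [8], where the proposers' transaction sets are common knowledge, and in Milionis and Babel [9], where users route transactions to random proposers. In our setting an adversary creates the differences and the includers do not know them. We are not aware of earlier bounds for this setting.

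Reducing an arbitrary algorithm to an order-invariant one by Ramsey's theorem is a standard technique [10, 11]. Su and Wein [12] and Berger et al. [13] use Ramsey arguments for a related problem, in which workers divide a commonly known set of tasks and the objective is few reassignments. For $c=1$ and fixed priority orders, our question reduces to the suitable families of permutations of Dushnik [14] and Spencer [15], where square-root and logarithmic bounds already arise. Our bounds allow any capacity and arbitrary selection rules. The example in Appendix D is the superimposed code of Kautz and Singleton [16].

## 3 Background

The game of [1] has three phases. First, transactions are sent to the mempool. Those sent by the producer or an includer are called *fake*. Second, the $m$ includers each choose a list of at most $c$ transactions. Third, the producer sees the lists and builds a block of at most $c_{block}$ transactions. Includers and the producer may also place fakes directly in their list or block.

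The block is approved if it is full or contains every listed transaction that is still valid. Otherwise no fees are paid. A party can invalidate one of its own fakes with another transaction, but it cannot invalidate user transactions.

We normalize the transaction size to $1$ and set processing costs to zero, as [1] permits. Every transaction in the block burns the base fee $r$. Each fake $t$ that the producer sends in the first phase costs it $\gamma\cdot Fee_t$, where $Fee_t$ is the total fee that $t$ offers to the producer and the committee. The parameter $\gamma$ reflects the risk that someone else builds the block. A bribed party loses its bribe by including the target.

We use four properties from [1, 2].

- **DSIC:** each user has a dominant bid when the includers and the producer follow their allocation rules.
- **MCBN:** for each includer, following its rule without fakes is a best response when the other includers and the producer do so.
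- **MBBN:** the same holds for the producer, when the includers follow their rules without fakes.
- **Fair-under-congestion:** any transaction left out of a congested block has a bid that would put it in both a list and the block.

## 4 Transaction Fee Mechanism Design with Split Views

We change one feature of the game: the sender of a fake chooses who receives it. The set $M$ of $w$ user transactions is still seen by everyone, and a fake costs the same however many includers receive it. The *view* of an includer is the set of transactions it has received.

**Definition 1 (Allocation rule).** On view $V$, includer $j$ lists at most $c$ members of $V$. It lists $t$ with probability $x_j(t,V)$, so
$$\sum_{t\in V}x_j(t,V)\le c. \tag{1}$$
The rule is *deterministic* if all these probabilities are $0$ or $1$. It uses *private coins* if the lists are independent given the views.

A rule may depend on anything fixed in advance and known to the producer, including the history, public randomness and the number $w$. Arrival times are not an input, as in [1].

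**Definition 2 (Attacks and safety).** A *$K$-attack* consists of sets $F_1,\dots,F_m$ of fakes with $|\bigcup_jF_j|\le K$. Includer $j$ has view $M\cup F_j$. The attack is a *broadcast* if all $F_j$ are equal. A transaction $t\in M$ is *$(K,\varepsilon)$-safe* if, under every $K$-attack, it is absent from all lists with probability at most $\varepsilon$. It is *$K$-safe* if this holds with $\varepsilon=0$.

No limit is possible if the rule can recognize fakes. The next definition expresses that it cannot.

**Definition 3 (Look-alikes).** Fix any $w$ bids, in non-increasing order of total fee. For each $i$, fix a *pool* $T_i$ of $U$ transactions that carry the $i$th bid and differ in their sender or other public information. The pools are disjoint. A mempool is an element $M=(t_1,\dots,t_w)$ of $T_1\times\dots\times T_w$, and the producer can issue any pool member outside $M$. An attack on $t_i$ is *cheap* if its fakes come from $T_i\cup\dots\cup T_w$.

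In a cheap attack, no fake offers more than the target does. "Almost every mempool" means all but a fraction of $T_1\times\dots\times T_w$ that tends to zero as $U$ grows. The theorems state this fraction explicitly.

**From fakes to bribes.** Consider a deterministic TFM in which the intended block contains all $w\le c_{block}$ user transactions, and the producer's fee $f_t$ depends only on the bid of $t$. Suppose that placing one of its own transactions directly in the block costs the producer at most $\rho$. In Double and Single TFM, $\rho=r$. If a cheap $K$-attack keeps $t$ off the lists, then the producer can censor $t$ at a cost of at most
$$f_t+K(\gamma\,Fee_t+\rho). \tag{2}$$
Indeed, if $w-1+K\ge c_{block}$, it fills the block with at most $K$ of its own transactions. Otherwise it runs the attack and has room to invalidate each fake separately. Any bribe above (2) therefore violates MBBN, however the includers are paid.

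## 5 FOCIL Allocation Rules and TFMs

This section describes the rules and their properties, which Table 1 summarizes. Formal statements and proofs are in Appendices A–C. We write $z^+=\max\{z,0\}$.

| Setting | Protected transactions | $K=20$ | $K=40$ |
|---|---|---|---|
| Broadcast, rule of [1] (optimal) | $(mc-K)^+$ | 620 | 600 |
| Split views, rule of [1] | $m(c-K)^+$ | 320 | 0 |
| Split views, Paired rule (optimal; even $m$, known $w$) | $m(c-K/2)^+$ | 480 | 320 |
| Split views, Rotating rule (any $m$ and $w$) | at least $\lfloor m(c-K/2)\rfloor-K$ | 460 | 280 |

*Table 1. Deterministic rules, for $mc\le w\le c_{block}-K$. The numerical columns use $m=16$ and $c=40$.*

### 5.1 Double and Single TFM

Suppose that the block has room for all transactions. Includer $j$ then lists ranks $(j-1)c+1,\dots,jc$ of its view. For a target of rank $o$ in this range, the producer shows $jc-o+1$ higher-ranked fakes to includer $j$ alone. That includer drops the target, and no other list changes.

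Thus $c$ fakes always suffice, and one fake suffices for the last transaction of each list. Only the first $(c-K)^+$ transactions of each list are $K$-safe.

### 5.2 Paired and Rotating Rules

The reason for the value $m(c-K/2)$ is as follows. An includer that is solely responsible for some transactions must keep $K$ slots available for their look-alikes. It can still use those slots for transactions that a second includer also holds, and each of these counts one half. This leaves $(c-K)+K/2$ transactions per includer. To attain the value, we must ensure that the same $K$ fakes cannot dislodge a shared transaction from both of its holders.

Rank transactions by bid, with a fixed tie-breaking order. Let $u(t,V)$ and $d(t,V)$ be the numbers of members of $V$ ranked above and below $t$. Fix $K<2c$ and put
$$g=2c-K,\qquad P=\lfloor mg/2\rfloor .$$

**Paired rule.** Let $m$ be even. For $\ell=0,\dots,m/2-1$:

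- includer $2\ell+1$ lists $t$ if $0\le u(t,V)-\ell g<c$;
- includer $2\ell+2$ lists $t$ if $0\le d(t,V)-\big(w-(\ell+1)g\big)<c$.

One member of each pair counts from the top and the other from the bottom. A fake therefore moves the target for only one of them.

**Rotating rule.** Give $t$ the label $u(t,V)-d(t,V)$ modulo $mg$. Includer $j$ lists $t$ if $u(t,V)<P$ and the label is congruent to one of
$$(j-1)g,\ (j-1)g+1,\ \dots,\ (j-1)g+2c-1 .$$
We denote this list by $\Lambda_j(V)$. Consecutive transactions have labels two apart, whereas a fake changes a label by only one. The rule does not use $w$.

### 5.3 Rotating TFM

**Bid structure and allocation rule.** The mechanism posts a committee fee $\tau\ge0$ and a minimum producer fee $\sigma\ge0$. A bid is a single number $b_t$, and a transaction with $b_t<r+\tau+\sigma$ is invalid. Let $\mathrm{top}(V)$ consist of the $c_{block}$ highest-ranked valid members of $V$, or all of them if there are fewer.

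Includer $j$ lists $\Lambda_j(\mathrm{top}(V))$ on view $V$. The producer applies $\mathrm{top}$ to everything it has seen, including the lists. Both rules ignore bribes, so the TFM is censorship resistant in the sense of [1].

**Payment rule.** Each transaction $t$ of an approved block $B$ burns $r$ and pays $f_t=b_t-r-\tau$ to the producer. It also pays $\tau/m$ to every includer $j$ whose list contains $\Lambda_j(B)$. The shares of the other includers are not charged.

**Properties and trade-offs.** Rotating TFM is DSIC under the usual assumptions, fair-under-congestion, and MCBN and MBBN up to explicit bribes. When $w+K\le c_{block}$, keeping any of the top $P-K$ transactions off the lists takes more than $K$ fakes. By Theorem 3, no deterministic rule guarantees this for more than $P$ transactions.

This tightness concerns the number of fakes. In monetary terms, our threshold lacks the invalidation cost $\rho$ that appears in (2). Unlike in [1], unlisted transactions also pay the committee fee.

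## 6 Conclusion

With a common view, enlarging the committee raises the number of fakes needed to censor. With split views and sufficiently many look-alikes, a deterministic committee loses $m/2$ slots per fake and never withstands $2c$ fakes. Longer lists raise this ceiling, and more includers do not.

Escaping the bounds requires a resource that our model excludes, such as communication between includers, arrival times, or credentials that the producer cannot imitate. A common coin revealed after the views are fixed also suffices (Appendix D). We leave open the additive gap of $K$ for odd $m$ or unknown $w$, and the exact trade-off for $K>c$ with pools of moderate size.

## Appendix A: Limits on All Allocation Rules

Every attack in this appendix is cheap. The bounds therefore hold even if safety is required only against cheap attacks.

### A.1 Bounds for Almost Every Mempool

**Lemma 1.** Let $y(t,V)\ge0$ satisfy $\sum_{t\in V}y(t,V)\le C$ for every $V$, and let $p>0$. Call $t_i\in M$ *pinned* if $y(t_i,M\cup F)\ge p$ for every $F\subseteq(T_i\cup\dots\cup T_w)\setminus M$ with $|F|\le K$. In all but a fraction $wK/U$ of mempools, at most $(C/p-K)^+$ transactions are pinned.

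*Proof.* Call a mempool *bad* if it has more pinned transactions than stated. It then has at least one, and we define its *index* as the largest $i$ for which $t_i$ is pinned.

Fix $i$ and the set $Q$ of the other $w-1$ user transactions. We claim that at most $K$ choices of $z\in T_i$ make $Q\cup\{z\}$ bad with index $i$. Suppose that distinct $z_0,\dots,z_K$ all do, and let $V=Q\cup\{z_0,\dots,z_K\}$.

For each $\ell$, the set $V$ arises from $Q\cup\{z_\ell\}$ by adding $K$ members of $T_i$. Hence $y(z_\ell,V)\ge p$. Let $e$ be the number of pinned transactions of $Q\cup\{z_0\}$. The $e-1$ of them that lie in $Q$ have indices below $i$, so they too have $y(\cdot,V)\ge p$. It follows that $(e+K)p\le C$, which contradicts $e>C/p-K$.

Summing over $i$ and $Q$ gives at most $wKU^{w-1}$ bad mempools out of $U^w$. ∎

**Theorem 1.** For every deterministic rule, in all but a fraction $wK/U$ of mempools, at most $(mc-K)^+$ transactions are listed under every broadcast $K$-attack.

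*Proof.* Let $y(t,V)$ indicate that some includer lists $t$ when all of them have view $V$. Apply Lemma 1 with $C=mc$ and $p=1$. ∎

**Theorem 2.** Let $0\le\varepsilon<1$ and $c'=c/(1-\sqrt\varepsilon)$. For every rule with private coins, in all but a fraction $mwK/U$ of mempools, the number of $(K,\varepsilon)$-safe transactions is at most
$$m\Big(c'-\tfrac12\min\{K,c'\}\Big).$$

*Proof.* Put $\theta=\sqrt\varepsilon$ and $p=1-\theta$. Apply Lemma 1 to each $y=x_j$ with $C=c$. Outside the stated fraction of mempools, each includer pins at most $(c'-K)^+$ transactions. Fix such a mempool $M$.

Let $t$ be $(K,\varepsilon)$-safe and write $x_j=x_j(t,M)$. We claim that some includer pins $t$, or else $\sum_jx_j\ge2p$. There are three cases.

- *All $x_j$ are below $p$.* Safety under the empty attack gives $0<\prod_j(1-x_j)\le\theta^2$, so $0<\theta<1$. The convex function $\theta^{x/p}$ agrees with $1-x$ at $x=0$ and $x=p$, and hence is at most $1-x$ in between. Therefore $\theta^{\sum_jx_j/p}\le\theta^2$, which means $\sum_jx_j\ge2p$.
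- *Some $x_j\ge p$, and $\sum_{l\ne j}x_l\ge p$.* The total is at least $2p$.
- *Some $x_j\ge p$, and $\sum_{l\ne j}x_l<p$.* The includers other than $j$ all omit $t$ with probability greater than $1-p=\theta$. Show any cheap set $F$ of at most $K$ fakes to $j$ alone. By independence and safety,
$$\big(1-x_j(t,M\cup F)\big)\prod_{l\ne j}(1-x_l)\le\theta^2 .$$
Hence $x_j(t,M\cup F)\ge p$, so $j$ pins $t$.

Let $n_1$ count the safe transactions pinned by some includer, and let $n_2$ count the other safe transactions. Then $n_1\le m(c'-K)^+$. A pinned transaction has $\sum_jx_j\ge p$, so (1) and the claim give $pn_1+2pn_2\le mc$, that is, $n_1+2n_2\le mc'$. Adding the two bounds gives
$$2(n_1+n_2)\le mc'+m(c'-K)^+,$$
which is the stated inequality. ∎

### A.2 The Exact Bound for Deterministic Rules

We use Ramsey's theorem [17] in the following form. For all $N$, $L$ and $\chi$, every coloring of the $N$-element subsets of a sufficiently large finite set with $\chi$ colors admits an $L$-element set whose $N$-element subsets all have the same color.

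**Theorem 3.** For all $m,c,w,K$ there is a $U_0$ with the following property. Let $T$ be a set of at least $U_0$ transactions with the same bid, any of which a user or the producer can issue. Every deterministic rule has a mempool $M\subseteq T$ of size $w$ in which at most $m(c-K/2)^+$ transactions are $K$-safe.

*Proof.* Order $T$ arbitrarily and put $h=\lfloor K/2\rfloor$. Color each view $V\subseteq T$ by recording, for every includer, the positions within $V$ of the transactions that it lists.

Apply Ramsey's theorem to views of size $w+h$, and then to views of size $w+h+1$. We obtain a set $Z\subseteq T$ with more than $w+2K$ elements, and sets $S_j,S'_j$ of at most $c$ positions each. Includer $j$ lists the positions $S_j$ in every $(w+h)$-subset of $Z$, and the positions $S'_j$ in every $(w+h+1)$-subset.

Let $M=\{t_1<\dots<t_w\}\subseteq Z$ have at least $K$ elements of $Z$ before $t_1$ and at least $K$ after $t_w$. For $A+D=K$, fix $A$ of the earlier elements and $D$ of the later ones as fakes. Say that $j$ *guards* $i$ against $(A,D)$ if $j$ lists $t_i$ whichever subset of these fakes it sees.

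If $t_i$ is $K$-safe, then some includer guards $i$. Otherwise the producer could show each includer a subset on which it omits $t_i$. Note that $t_i$ has position $i+a$ in a view with $a$ earlier fakes.

We will use the following fact. If $X$ is a nonempty finite set of integers, then $X+\{0,\dots,h\}$ has at least $|X|+h$ elements.

*Case $K=2h$.* Let $X_j$ be the set of indices that $j$ guards against $(h,h)$. The views with exactly $h$ fakes give $X_j+\{0,\dots,h\}\subseteq S_j$. Hence $|X_j|\le(c-h)^+$. Summing over $j$ proves the bound.

*Case $K=2h+1$.* Let $X_j$ and $Y_j$ be the sets of indices that $j$ guards against $(h,h+1)$ and $(h+1,h)$ respectively. In views with $h$ fakes, $a$ ranges over $0,\dots,h$ in both attacks. In views with $h+1$ fakes, it ranges over $0,\dots,h$ in the first attack and over $1,\dots,h+1$ in the second. Thus
$$(X_j\cup Y_j)+\{0,\dots,h\}\subseteq S_j,\qquad \big(X_j\cup(Y_j+1)\big)+\{0,\dots,h\}\subseteq S'_j .$$

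If $X_j\cup Y_j$ is nonempty, both unions have at most $c-h$ elements, so $|X_j|+|Y_j|\le2(c-h)$. Equality would force $Y_j=X_j=Y_j+1$, which is impossible for a nonempty finite set. Hence $|X_j|+|Y_j|\le(2c-K)^+$ for every $j$.

Each safe index lies in some $X_j$ and in some $Y_l$. Twice the number of safe indices is therefore at most $m(2c-K)^+$. ∎

### A.3 Censoring an Arbitrary Transaction

Let $R_k$ be the size required by Ramsey's theorem for $N=k+1$, $L=2k+1$ and $\chi=(k+1)^m$.

**Lemma 2.** For every rule and every $k\ge1$, the following holds in all but a fraction $wR_k/U$ of mempools. For each $t\in M$ there is a $2k$-attack under which every includer lists $t$ with probability at most $c/(k+1)$.

*Proof.* Fix $i$ and the set $Q$ of the other user transactions. Let $E$ be the set of $z\in T_i$ for which no such attack on $z$, with fakes from $T_i$, exists in the mempool $Q\cup\{z\}$. It suffices to show that $|E|<R_k$. Suppose otherwise, and order $E$ arbitrarily.

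For a $(k+1)$-subset $W\subseteq E$, let $\pi_j(W)$ be the position in $W$ of the first element minimizing $x_j(\cdot,Q\cup W)$. By (1), this minimum is at most $c/(k+1)$. Ramsey's theorem gives $z_1<\dots<z_{2k+1}$ in $E$ on whose $(k+1)$-subsets every $\pi_j$ is constant.

Let $z=z_{k+1}$. For each $j$, some run $W_j$ of $k+1$ consecutive elements of this sequence has $z$ in position $\pi_j$. Take $F_j=W_j\setminus\{z\}$. These sets use at most $2k$ fakes in total, and each includer lists $z$ with probability at most $c/(k+1)$. This contradicts $z\in E$. ∎

**Theorem 4.** For every deterministic rule, in all but a fraction $\delta$ of mempools no transaction is $K$-safe, for each of the following choices:

- (a) $K=2c$ and $\delta=wR_c/U$;
- (b) $K=2c\lfloor\log_2(m+1)\rfloor$ and $\delta=2^{m+1}wc/U$;
- (c) $K=\lfloor2c\sqrt m\rfloor$ and $\delta=2wmc/U$.

*Proof.* Part (a) is Lemma 2 with $k=c$, because a deterministic listing probability below $1$ is $0$.

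For the other parts, fix $i$ and $Q$ as before. For a set $J$ of includers, call $z\in T_i$ *$(J,k)$-stubborn* if, for every $k$-subset $F\subseteq T_i\setminus\{z\}$, more than $|J|c/(k+1)$ members of $J$ list $z$ on the view $Q\cup\{z\}\cup F$.

At most $k$ transactions are $(J,k)$-stubborn. Indeed, on the view formed by $Q$ and $k+1$ such transactions, the members of $J$ would fill more than $|J|c$ slots.

For (b), exclude the at most $2^m\cdot2c$ transactions that are $(J,2c)$-stubborn for some $J$. For any other target, start with $J$ equal to the whole committee. Some $2c$ fakes make more than half of $J$ omit the target. Show these fakes to those includers, remove those includers from $J$, and repeat. Each round at least halves $|J|+1$, so $J$ is empty after $\lfloor\log_2(m+1)\rfloor$ rounds.

For (c), put $k=\lceil c\sqrt m\rceil-1$. Exclude the transactions that are $(\{1,\dots,m\},k)$-stubborn or $(\{j\},c)$-stubborn for some $j$. There are at most $k+mc\le2mc$ of them. For any other target, some $k$ fakes make all but at most $\sqrt m$ includers omit it. Each remaining includer is instead shown its own set of $c$ fakes on which it omits the target. The total is at most $k+c\sqrt m<2c\sqrt m$.

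In both parts, summing the excluded fraction over $i$ gives $\delta$. ∎

**Theorem 5.** Let $k\ge c$, $\theta=c/(k+1)$ and $0<\varepsilon<1$. For every rule with private coins, in all but a fraction $wR_k/U$ of mempools, the number of $(2k,\varepsilon)$-safe transactions is at most
$$\frac{mc}{(1-\theta)\ln(1/\varepsilon)} .$$

*Proof.* Use the attack of Lemma 2 on $t$, but show no fakes to the includers with $x_j(t,M)\le\theta$. Includer $j$ then lists $t$ with probability at most $\min\{x_j(t,M),\theta\}$.

For $0\le x\le\theta$ we have $1-x\ge e^{-x/(1-\theta)}$. The attack therefore succeeds with probability at least $\exp\big(-\sum_jx_j(t,M)/(1-\theta)\big)$. A safe $t$ must have $\sum_jx_j(t,M)\ge(1-\theta)\ln(1/\varepsilon)$, and (1) gives the bound. ∎

## Appendix B: Paired and Rotating Rules

**Theorem 6.** Let $m$ be even and $K<2c$. Under the Paired rule, the top $\min\{w,\,m(c-K/2)\}$ transactions of every mempool of size $w$ are $K$-safe.

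*Proof.* Each includer lists at most $c$ positions, so the rule is feasible. Let $t$ be one of the stated transactions, and choose $\ell$ with $\ell g\le u(t,M)<(\ell+1)g$. Since $u(t,M)+d(t,M)=w-1$, the two offsets
$$u(t,M)-\ell g\qquad\text{and}\qquad d(t,M)-\big(w-(\ell+1)g\big)$$
are nonnegative and sum to $g-1$.

Suppose that the attack uses $A$ fakes ranked above $t$ and $D$ ranked below it, with $A+D\le K$. In the view of includer $2\ell+1$, the first offset increases by between $0$ and $A$. In the view of includer $2\ell+2$, the second increases by between $0$ and $D$. The new offsets sum to at most $g-1+K=2c-1$. One of them is therefore below $c$, and that includer lists $t$. ∎

Together with Theorem 3, this shows that for even $m$ and sufficiently many look-alikes, the optimal deterministic guarantee over mempools of size $w$ is exactly $\min\{w,\,m(c-K/2)^+\}$.

**Theorem 7.** Let $K<2c$. For every $m$, the Rotating rule is feasible. In every mempool, a transaction of rank $o\le P$ is $\min\{K,P-o\}$-safe. In particular, the top $P-K$ transactions are $K$-safe.

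*Proof.* In a view $V$, the label of a transaction is $2u-|V|+1$ modulo $mg$. For two distinct values of $u$ below $P$, these integers differ by between $2$ and $mg-2$. The labels are therefore neither equal nor adjacent modulo $mg$. The range of an includer is a union of $c$ pairs of adjacent residues, so it lists at most $c$ transactions.

Let $t$ have rank $o$. Consider an attack with $A$ fakes above $t$ and $D$ below it, where $A+D\le\min\{K,P-o\}$. In every view, $u(t,V)\le o-1+A<P$.

Put $v=u(t,M)-d(t,M)-D$. In every view, $u(t,V)-d(t,V)$ lies in $[v,v+K]$. Choose $j$ such that $v\equiv(j-1)g+e\pmod{mg}$ with $0\le e<g$. Since $e+K\le2c-1$, the whole interval lies in the range of includer $j$. That includer lists $t$. ∎

## Appendix C: Properties of Rotating TFM

Assume $P\ge1$. Let $M$ be the set of $w$ valid user transactions, let $B^*=\mathrm{top}(M)$, and let $G=\sum_{t\in B^*}f_t$. The target $t_0$ has rank $o\le\min\{P,c_{block}\}$ and producer fee $f_0$. Includer $j$ is offered a fixed bribe $\beta_j\ge0$ for omitting $t_0$, and the producer is offered a fixed bribe $\beta\ge0$. Beliefs about other parties' bribes are arbitrary.

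**Theorem 8.** With split views and zero processing costs, Rotating TFM has the following properties.

- (a) It is DSIC if users do not overbid and fewer than $c_{block}$ users have value at least $r+\tau+\sigma$.
- (b) It is fair-under-congestion.
- (c) It is MCBN if $\beta_j\le\min\{r,\ \tau|B^*|/m\}$ for every $j$.
- (d) For $w\le c_{block}$, let $k=\min\{K,\,P-o,\,c_{block}-w\}$. It is MBBN if
$$\beta\le\min\big\{G,\ \ f_0+(c_{block}-w+1)r,\ \ f_0+(k+1)\gamma(\sigma+\tau)\big\}.$$
For $w>c_{block}$, it is MBBN if $\beta\le f_0-f'$, where $f'$ is the highest producer fee in $M\setminus B^*$.

*Proof.* All types follow the same rules, so beliefs play no role. Without deviations the block is $B^*$, includer $j$ lists $\Lambda_j(B^*)$, and every included user pays its bid.

(a) Under the assumptions, every valid bid is included. For a user of value $v_t$, the bid $\min\{v_t,r+\tau+\sigma\}$ obtains inclusion at the lowest possible price whenever that price is at most $v_t$. Otherwise it gives utility zero, which cannot be improved.

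(b) A valid bid above all others has rank $1$. It belongs to the block, and Theorem 7 applied to the block shows that it is listed.

(c) By following its rule, includer $j$ obtains at least $\tau|B^*|/m-\beta_j\ge0$. No block contains more than $|B^*|$ user transactions, so no deviation yields fee income above $\tau|B^*|/m$. The producer's block is always approved, because it is full or contains every valid listed transaction.

If a fake of $j$ enters the block, then $j$ burns $r\ge\beta_j$, so the deviation is not profitable. Otherwise the block is $B^*$, whichever includers saw the fakes. If the list of $j$ contains $\Lambda_j(B^*)$, its income is unchanged and its bribe loss is no smaller. If not, it has no income, and its utility is at most zero.

(d) By following its rule, the producer obtains $G-\beta\ge0$. Its own fakes bring no income. A rejected block gives utility at most zero, and an approved block containing $t_0$ gives at most $G-\beta$. It remains to consider approved blocks without $t_0$.

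If $w>c_{block}$, such a block earns at most $G-f_0+f'\le G-\beta$. If $w\le c_{block}$, it earns at most $G-f_0$, and there are two cases.

- *The block is full.* It then contains at least $c_{block}-w+1$ fakes, each of which burns $r$.
- *The block is not full.* Then no list contains $t_0$. Suppose that the producer sent at most $k$ valid fakes. Since $w+k\le c_{block}$, every includer would apply the Rotating rule to $M$ together with a subset of these fakes. By Theorem 7, $t_0$ would be listed. The producer therefore sent at least $k+1$ valid fakes, each at a cost of at least $\gamma(\sigma+\tau)$.

In both cases the producer's utility is at most $G-\beta$. ∎

## Appendix D: Variations of Our Results

**Small pools.** The dependence on $U$ in Theorem 4 is necessary. Let $m=q^2$ for a prime power $q$, and suppose that at most $q^{\Delta+1}$ transactions exist, where $\Delta\ge1$. Following [16], identify the includers with the points of $\mathbb F_q^2$, and give each transaction a distinct polynomial of degree at most $\Delta$. An includer lists as many as possible, up to $c$, of the transactions in its view whose graphs pass through its point.

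If $t$ is unlisted, each of the $q$ includers on its graph has listed $c$ other transactions. Any other graph meets that of $t$ in at most $\Delta$ points, so $(w-1+K)\Delta\ge cq$. For fixed $w$ and $c$, take $\Delta=3$ and $U=\lfloor q^4/w\rfloor$. Theorem 4(c) then applies with $\delta\to0$ as $q$ grows, while censoring any transaction takes at least $c\sqrt m/3-w+1$ fakes. The order $c\sqrt m$ in that theorem is therefore tight.

**Independent sampling.** Suppose that each includer lists $c$ uniformly random members of its view, or the whole view if it is smaller. A transaction is then missed with probability at most $e^{-mc/(w+K)}$. All $w$ transactions are $(K,\varepsilon)$-safe when $w+K\le mc/\ln(1/\varepsilon)$. By Theorem 5, for sufficiently large pools and $c\ll K\ll mc/\ln(1/\varepsilon)$, no rule with private coins protects asymptotically more.

**A late common coin.** Suppose that, after the views are fixed, a common coin assigns each transaction to an independent uniformly random includer. Each includer lists as many as possible, up to $c$, of the transactions assigned to it that it has seen. A user transaction is missed only if at least $c$ other transactions share its includer.

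If $w+K\le(1-\eta)mc$ with $0<\eta<1$, the Chernoff bound shows that this has probability at most $\big(e^{\eta}(1-\eta)\big)^c\le e^{-\eta^2c/2}$. For long lists, such a coin nearly restores the broadcast guarantee $mc-K$, which Theorem 2 shows private coins cannot do.
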